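# A Short Proof of the Sample Complexity of Best Die Identification

Claude

*Autonomous unpublished manuscript*

**SUMMARY** In the dueling dice problem, a learner must find the best $m$ of $n$ arms by rolling pairs of dice, each die being a set of $m$ arms. Lu, Hatano, Kijima and Takimoto showed that their algorithm BDI does so with probability at least $1-\gamma$ in $\mathrm O(nh^{-2}(\log\log h^{-1}+\log nm^2\gamma^{-1})\,m\log m)$ expected rounds, where $h$ is the unknown gap. This paper gives a short proof for the same algorithm with the same parameters, and removes the factor $\log m$. The proof is built on one quantity, the last sample size at which some empirical mean is inaccurate. We also show that the name "Condorcet winner die" in the original theorem must be read as "the best $m$ arms," since the two notions can differ.

***key words:*** *dueling dice problem, dueling bandit problem, last exit time*

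## 1. Introduction

Dice can beat one another cyclically even though their faces are totally ordered. Gardner [2] popularized this phenomenon, and Lu and Kijima [10] studied when a family of dice has a strongest member.

Learning from noisy pairwise comparisons is the subject of the *dueling bandit* problem of Yue et al. [15]. Saad et al. [13] recently studied the sample complexity of finding a single winning arm, and Ren et al. [12] treated the best $m$ arms under strong stochastic transitivity. Cohen et al. [1] considered duels between disjoint teams in which only the winning team is observed.

The closest work is that of Lu, Hatano, Kijima and Takimoto [9], who introduced the dueling dice problem and the algorithm BDI. We know of no proof of their main theorem other than their own. It treats the early and late stages of the sampling subroutine separately, bounds the distribution of the final stage, and sums a series of stage costs against that distribution. It then solves a recurrence for the number of comparisons in median-of-medians selection, and accumulates error probabilities by induction.

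**(1) Our result.**

We prove that BDI finds the best $m$ arms with probability at least $1-\gamma$ in

$$\mathrm O\big(nmh^{-2}(\log\log h^{-1}+\log nm^2\gamma^{-1})\big)$$

expected rounds. This implies Theorem 3.1 of [9]; see Section 2.2 for a necessary clarification of its wording. It also shows that the factor $m\log m$, whose tightness was left open in [9], is not tight.

We draw all comparison results in advance and consider the last sample size $L(\varepsilon)$ at which some empirical mean is off by $\varepsilon$ or more. Its tail gives correctness by one union bound for the whole run. It also bounds every sampling quota in every run, successful or not, and this bound is independent of the rolls. The cost is then a single coupon collector estimate. The distribution of the final stage, the series of costs, the comparison count and the induction on error probabilities all become unnecessary.

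The tools are classical. Drawing results in advance is standard for bandits [8]. Last exit times were used for sequential tests by Lai [7] and studied by Hjort and Fenstad [3]. Collecting several copies of each coupon is the problem of Newman and Shepp [11]. The only nonelementary facts we quote are Hoeffding's lemma and Ville's inequality, both stated in Appendix A.

## 2. Preliminary

### 2.1 Stochastic $n$-armed dueling bandit problem

Let $[n]=\{1,\dots,n\}$, $n\ge2$, be the set of arms. In each comparison, arm $i$ beats arm $j$ independently with an unknown probability $\mu_{ij}=1-\mu_{ji}$. Write $i\succ j$ if $\mu_{ij}>1/2$. As in [9], we assume only that $\succ$ is a total order. The gap

$$h=\min_{i\ne j}|\mu_{ij}-\mu_{ji}|=\min_{i\neq j}|2\mu_{ij}-1|\in(0,1]$$

is unknown. Logarithms inside $\mathrm O(\cdot)$ are taken to be at least $1$.

### 2.2 Dueling dice problem

A *die* is an $m$-element subset of $[n]$. In one round the learner picks two dice $\alpha$ and $\beta$, which may overlap. Arms $i\in\alpha$ and $j\in\beta$ are drawn independently and uniformly, and the learner sees $i$, $j$ and the result of comparing them.

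**Definition 2.1 (dueling dice problem):** Given $\gamma\in(0,1)$, output the *best die*, consisting of the $m$ best arms under $\succ$, with probability at least $1-\gamma$.

This is the target in the introduction of [9] and in the proof of its main theorem, where it is called the Condorcet winner die. Section 2.2 of [9] further asserts that this die beats every other die with probability above $1/2$. That assertion holds under strong stochastic transitivity of the arms, but fails in general. If the target were instead a die beating all others, no algorithm could attain the stated bound. Appendix B proves these facts, which the main proof does not use.

## 3. Best Die Identification Algorithm

We first restate BDI from [9]. Let $N_{ij}=N_{ji}$ count all comparisons of $i$ and $j$ so far. Let $\hat\mu_{ij}$ be the fraction won by $i$, with $0/0=1/2$. The parameters of [9], after substitution, are

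$$h_s=2^{-s-1},\qquad Q_s=25h_s^{-2}\ln(cs^2),\qquad c=20\pi^2nm^2/\gamma .$$

The *pairs* of a call $\mathrm{DD}(\alpha,\beta)$ are the sets $\{i,j\}$ with $i\in\alpha$, $j\in\beta$ and $i\ne j$.

**Algorithm 1** BDI

1. Choose any die $\alpha$ and set $R\leftarrow[n]\setminus\alpha$. Call $\mathrm{DD}(\alpha,\alpha)$.
2. While $R\neq\emptyset$:
   - Form a die $\beta$ from $\min(m,|R|)$ arms of $R$, padded with arms of $\alpha$ if necessary.
   - Call $\mathrm{DD}(\beta,\beta)$, then $\mathrm{DD}(\alpha,\beta)$.
   - Set $\alpha\leftarrow\mathrm{Select}(\alpha\cup\beta,m)$ and $R\leftarrow R\setminus\beta$.
3. Return $\alpha$.

**Algorithm 2** $\mathrm{DD}(\alpha,\beta)$

For stages $s=1,2,\dots$:

1. Duel $\alpha$ against $\beta$ as long as some pair of the call has $N_{ij}<Q_s$.
2. Return if every pair of the call has $|2\hat\mu_{ij}-1|\ge h_{s+1}$.

**Algorithm 3** $\mathrm{Select}(S,k)$

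1. If $k=0$, return $\emptyset$. If $k=|S|$, return $S$.
2. Choose a pivot $a\in S$. Set $U=\{j\in S\setminus\{a\}:\hat\mu_{ja}>1/2\}$ and $D=S\setminus(U\cup\{a\})$.
3. If $|U|\ge k$, return $\mathrm{Select}(U,k)$. Otherwise return $U\cup\{a\}\cup\mathrm{Select}(D,k-|U|-1)$.

Three remarks match this description with the pseudocode of [9].

- Algorithm 3 is Hoare's selection [4]. The pivot in [9] is a median of medians, and we allow any pivot.
- The pseudocode increments $s$ before the exit test, giving the threshold $h_{s+1}$, while the analysis in [9] uses $h_s$. Our proof covers both.
- The pseudocode also runs the exit test before stage 1. This has no effect, because every call that has a pair has a never-compared pair, with estimate $1/2$. In the first call any pair will do. In $\mathrm{DD}(\beta,\beta)$ take a pair containing an arm $j\in\beta\cap R$, and in $\mathrm{DD}(\alpha,\beta)$ pair $j$ with an arm of $\alpha\setminus\beta$.

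Put $r=\lfloor\log_2(2/h)\rfloor\ge1$, so that $h/4\le h_r<h/2$, and put $\Lambda=\ln(cr^2)$.

**Theorem 3.1:** For all $1\le m\le n$ and $0<\gamma<1$, BDI returns the best die with probability at least $1-\gamma$. Its expected number of rounds is at most

$$3168\,nmh^{-2}\Lambda=\mathrm O\big(nmh^{-2}(\log\log h^{-1}+\log nm^2\gamma^{-1})\big).$$

### 3.1 Analysis of Algorithm 2

For each pair of distinct arms, draw an infinite list of independent comparison results in advance, independently of the other lists and of the rolls. The $k$-th comparison of the pair reveals the $k$-th entry of its list. This does not change the distribution of the run.

Let $\bar X_{ij}(k)$ be the fraction of the first $k$ entries won by $i$, so that $\hat\mu_{ij}=\bar X_{ij}(N_{ij})$. With $\sup\emptyset=0$, define

$$L(\varepsilon)=\sup\{k\ge1:\ |\bar X_{ij}(k)-\mu_{ij}|\ge\varepsilon\text{ for some }i\ne j\}.$$

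Thus $N_{ij}>L(\varepsilon)$ implies $|\hat\mu_{ij}-\mu_{ij}|<\varepsilon$. The maximal Hoeffding inequality (Lemma A.1), applied to the $\binom n2$ lists, gives

$$\mathbb P(L(\varepsilon)\ge y)\le n^2e^{-2y\varepsilon^2}\qquad(y>0).\tag{1}$$

We will twice integrate such a tail. If $Y\ge0$ and $\mathbb P(Y>y)\le Ae^{-y/b}$ for all $y>0$, where $A\ge1$ and $b>0$, then

$$\mathbb E[Y]\le\int_0^\infty\min(1,Ae^{-y/b})\,dy=b(1+\ln A).\tag{2}$$

Call a pair *correct* if $\hat\mu_{ij}-1/2$ and $\mu_{ij}-1/2$ have the same sign.

**Lemma 3.2:** In a run of BDI, with probability at least $1-\gamma$, all pairs of every call of DD are correct when that call returns. Each call takes at most $1056\,m^2h^{-2}\Lambda$ rounds in expectation.

**Proof:**

*(1) Correctness:* By (1), the probability that $L(h_s/4)\ge Q_s$ for some $s$ is at most

$$\sum_{s\ge1}n^2(cs^2)^{-25/8}\le 2(n/c)^2\le\gamma .$$

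Suppose this does not happen, and let a call return at stage $s$. Each of its pairs has $N_{ij}\ge Q_s>L(h_s/4)$ and has passed the exit test. Hence

$$|\hat\mu_{ij}-\mu_{ij}|<h_s/4\le|\hat\mu_{ij}-1/2|,$$

so the pair is correct.

*(2) Sample complexity:* Let $L=L(h/4)$, which is almost surely finite by (1). A call cannot go beyond a stage $s\ge r$ with $Q_s>L$, because at the end of that stage all its pairs satisfy

$$|2\hat\mu_{ij}-1|>h-2\cdot\tfrac h4>h_s .$$

So every executed stage $s$ has $s\le r$ or $Q_{s-1}\le L$. Also $Q_s\le Q_{s+1}\le8Q_s$, since $c(s+1)^2\le(cs^2)^2$. Therefore every quota $Q_s$ that is used is at most

$$q=Q_r+8L .$$

By (1), (2) and $\Lambda\ge1+\ln n$,

$$\mathbb E[q]\le400h^{-2}\Lambda+64h^{-2}(1+2\ln n)\le528h^{-2}\Lambda.\tag{3}$$

Now condition on the lists and on the run before a given call. Then $q$, $\alpha$ and $\beta$ are fixed, and the coming rolls are independent and uniform on $\alpha\times\beta$. Imagine that these rolls continue forever. The call ends no later than the first time $T$ at which each of the $m^2$ outcomes has appeared at least $q$ times.

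The number $B$ of appearances of one outcome in $\lfloor y\rfloor$ rolls is binomial with success probability $m^{-2}$. A union bound and Markov's inequality for $2^{-B}$ give

$$\mathbb P(T>y)\le m^22^q\,\mathbb E[2^{-B}]=m^22^q\Big(1-\frac1{2m^2}\Big)^{\lfloor y\rfloor}\le m^22^{q+1}e^{-y/(2m^2)} .$$

By (2), the conditional mean of $T$ is at most $2m^2\big(\ln(2em^2)+q\ln2\big)$. This is at most $2m^2q$, because $q\ge Q_1\ge400\ln(2em^2)$. Taking expectations and using (3) proves the claim. ∎

### 3.2 Analysis of Algorithm 3

**Lemma 3.3:** For $0\le k\le|S|$, $\mathrm{Select}(S,k)$ returns $k$ arms of $S$ without any duel. If all pairs in $S$ are correct, these are the best $k$ arms of $S$.

**Proof:** Both claims follow by induction on $|S|$. The sets $U$ and $D$ are smaller than $S$. If all pairs are correct, they consist of the arms of $S$ better and worse than $a$, respectively. ∎

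### 3.3 Proof of Theorem 3.1

*(1) Correctness:* Assume the event of Lemma 3.2. The estimate of a pair changes only during calls to which it belongs. So once a pair has belonged to a call, it is correct at every later selection.

Before each selection, every pair in $\alpha\cup\beta$ has belonged to a call. The two latest calls cover the pairs meeting $\beta$. The pairs inside $\alpha$ were covered by the first call or, inductively, before the previous selection.

By Lemma 3.3, an arm is therefore discarded only when $m$ better arms are kept. None of the best $m$ arms is ever discarded, so they form the output.

*(2) Sample complexity:* BDI makes $2\lceil n/m\rceil-1\le3n/m$ calls of DD and plays no other duels. By Lemma 3.2, its expected number of rounds is at most

$$\frac{3n}{m}\cdot1056\,m^2h^{-2}\Lambda=3168\,nmh^{-2}\Lambda .$$

In particular, it halts almost surely. ∎

## 4. Concluding Remarks

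A last exit time controls both the errors and the sampling quotas of BDI. Because it depends only on the lists, it also handles the random sample sizes and the reuse of samples between calls. The factor $\log m$ disappears because we collect $q$ copies of every coupon at once, whereas [9] pays for one full collection per copy. We have not optimized the constant, and we do not settle whether another algorithm can improve the factor $nm$.

## Appendix A: Concentration inequality

The following form of Hoeffding's inequality is known (see [6]). We include its standard proof.

**Lemma A.1:** Let $\bar X(k)$ be the mean of the first $k$ terms of an i.i.d. Bernoulli$(\mu)$ sequence. For all $\varepsilon,y>0$,

$$\mathbb P\big(\exists k\ge y:\ |\bar X(k)-\mu|\ge\varepsilon\big)\le2e^{-2y\varepsilon^2}.$$

**Proof:** Hoeffding's lemma [5] states that $\mathbb E[e^{\lambda(X-\mathbb EX)}]\le e^{\lambda^2/8}$ for any $[0,1]$-valued $X$ and real $\lambda$. Taking $\lambda=\pm4\varepsilon$ shows that

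$$M_k^\pm=\exp\big(\pm4\varepsilon k(\bar X(k)-\mu)-2k\varepsilon^2\big),\qquad M_0^\pm=1,$$

are nonnegative supermartingales. On the event in question, one of them reaches $e^{2y\varepsilon^2}$. Ville's inequality [14] states that a nonnegative supermartingale starting at $1$ ever reaches a level $x>0$ with probability at most $1/x$. Apply it to both processes. ∎

## Appendix B: The best die and the Condorcet winner

Die $\alpha$ wins a round against $\beta$ with probability $p(\alpha,\beta)=m^{-2}\sum_{i\in\alpha,\,j\in\beta}\mu_{ij}$. It *beats* $\beta$ if $p(\alpha,\beta)>1/2$, and it is a *Condorcet winner* if it beats every other die.

**Proposition B.1:**

(i) The best die beats every die disjoint from it. It is the Condorcet winner if the arms are strongly stochastically transitive, that is, if $i\succ j$ implies $\mu_{ik}\ge\mu_{jk}$ for all $k$.

(ii) Under a total order alone, the Condorcet winner can differ from the best die. Moreover, no algorithm finds it, whenever it exists, with probability at least $1-\gamma$ and with expected cost bounded by a function of $n,m,h,\gamma$.

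**Proof:** (i) Let $\alpha$ be the best die and $\beta\neq\alpha$. Put $A=\alpha\setminus\beta$ and $B=\beta\setminus\alpha$. Since $|A|=|B|$ and $\mu_{ij}+\mu_{ji}=1$,

$$m^2\big(p(\alpha,\beta)-\tfrac12\big)=\sum_{i\in A,\,j\in B}\big(\mu_{ij}-\tfrac12\big)+\sum_{k\in\alpha\cap\beta}\Big(\sum_{i\in A}\mu_{ik}-\sum_{j\in B}\mu_{jk}\Big).$$

Every arm of $A$ is better than every arm of $B$, so the first sum is positive. The second is empty for disjoint dice and nonnegative under strong stochastic transitivity.

(ii) Take $n=3$, $m=2$, $\mu_{13}=\mu_{23}=0.6$ and $\mu_{12}=x\in[0.6,1]$. Then $1\succ2\succ3$ and $h=0.2$. Writing $ij$ for the die $\{i,j\}$,

$$p(12,13)=\frac{2.7-x}4,\qquad p(12,23)=\frac{1.7+x}4,\qquad p(13,23)=\frac{1.5+x}4 .$$

The best die is always $\{1,2\}$. The Condorcet winner is $\{1,2\}$ for $x<0.7$, but $\{1,3\}$ for $x>0.7$.

Suppose an algorithm finds the Condorcet winner with probability at least $3/4$, in at most $b$ expected rounds, for every $x\ne0.7$. At $x=0.7-\varepsilon$, Markov's inequality shows that it outputs $\{1,2\}$ within $4b$ rounds with probability at least $1/2$. The runs at $x=0.7\pm\varepsilon$ can be coupled so that they diverge with probability at most $2\varepsilon$ per round. At $x=0.7+\varepsilon$ the algorithm therefore errs with probability at least $1/2-8b\varepsilon$. This exceeds $1/4$ for small $\varepsilon$, a contradiction. ∎
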